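# Fixed Points and Completeness in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan asked whether mitotic classes of languages are autoreducible with respect to the reducibilities of intrinsic complexity. The answer is negative, and the counterexamples characterize completeness: a learnable class is complete iff every learnable class above it is autoreducible, iff this holds for the mitotic ones. This criterion is proven for explanatory learning with weak and with strong reducibility, also within the indexed families, and for behaviourally correct learning with strong reducibility. It fails in the remaining case: some class is weakly complete for behaviourally correct learning although each of its self-reductions has a fixed point. Furthermore, Ladner's equivalence of mitoticity and autoreducibility becomes true for infinite explanatorily learnable classes when strong reductions may be applied piecewise.

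## 1 Introduction

Every set with at least two elements can be mapped one-one into itself so that no element stays in place. When the map has to respect some structure, this may be impossible. One would still expect it to be possible for an object which consists of two copies of itself, since each half could be sent into the other. Ladner [16] confirmed this for recursively enumerable (r.e.) sets: they are mitotic iff they are autoreducible. Glaßer, Pavan, Selman and Zhang [10] proved the same equivalence for the polynomial-time many-one notions of Ambos-Spies [1]. Jain and Stephan [15] carried both notions over to inductive inference. The following terminology is needed.

- A language is an r.e. subset of $\mathbb N$, $W_e$ is the language with index $e$, and $K$ is the halting problem. Furthermore, $X{\upharpoonright}n=\{x\in X:x<n\}$ and $X\oplus Y=\{2x:x\in X\}\cup\{2y+1:y\in Y\}$.
- A class is r.e. (an indexed family) if it can be listed as $L_0,L_1,\dots$ with $\{(e,x):x\in L_e\}$ r.e. (recursive).
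- A text for $X$ is an infinite sequence $T$ of numbers and pauses $\#$ whose set of numbers, $\mathrm{content}(T)$, is $X$. Its prefix of length $n$ is $T[n]$.
- A learner is a recursive map from finite sequences to indices. It learns a class *explanatorily* (Ex) if on each text for each member it converges to an index of that member [11]. It learns *behaviourally correctly* (BC) if almost all its hypotheses are such indices, and *finitely* if it makes a single conjecture, which is correct.
- A *weak reduction* from $\mathcal L$ to $\mathcal H$ is a pair $(\Theta,\Psi)$ of general recursive operators such that, for every text $T$ for a member of $\mathcal L$, $\Theta(T)$ is a text for a member of $\mathcal H$, and $\Psi$ turns each sequence converging to an index of $\mathrm{content}(\Theta(T))$ into one converging to an index of $\mathrm{content}(T)$. The reduction is *strong* if, for such $T$, $\mathrm{content}(\Theta(T))$ depends only on $\mathrm{content}(T)$ [14]. One writes $\mathcal L\le_r\mathcal H$, where $r$ is *weak* or *strong*.
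- For $J\in\{\mathrm{Ex},\mathrm{BC}\}$, a $J$-learnable class is *$r$-complete* for $J$ if all $J$-learnable classes are $r$-reducible to it. For a recursive dense linear order $\sqsubseteq$ on $\mathbb N$ without endpoints, $\mathcal Q=\{\{y:y\sqsubseteq x\}:x\in\mathbb N\}$ is strongly complete for Ex [13].

**Definition 1** [15]. A *splitting* of $\mathcal L$ is a partition into infinite classes $\mathcal L_0,\mathcal L_1$ such that a recursive classifier converges to $a$ on all texts for members of $\mathcal L_a$. The class $\mathcal L$ is *$r$-mitotic* if it is $r$-reducible to both halves of some splitting.

A reduction from $\mathcal L$ to itself has a *fixed point* if it maps some text for some $X\in\mathcal L$ to a text for $X$. The class is *$r$-autoreducible* if it has an $r$-reduction to itself without fixed points.

Jain and Stephan studied three notions of completeness: weak and strong for Ex, and strong for BC. They showed that the complete classes are mitotic, that the weakly complete classes for Ex are weakly autoreducible, and that autoreducible classes need not be mitotic. They left open whether mitotic classes are autoreducible. The main result below answers this question and gives converses to their theorems on complete classes.

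**Theorem 2.** *Let $(J,r)$ be* (Ex, *weak*), (Ex, *strong*) *or* (BC, *strong*). *For a $J$-learnable class $\mathcal L$, the following are equivalent, where $\mathcal H$ ranges over the $J$-learnable classes with $\mathcal L\le_r\mathcal H$.*

1. *$\mathcal L$ is $r$-complete for $J$.*
2. *Every $\mathcal H$ is $r$-autoreducible.*
3. *Every $\mathcal H$ is $r$-mitotic.*
4. *Every strongly mitotic $\mathcal H$ is $r$-autoreducible.*
5. *Every strongly autoreducible $\mathcal H$ is $r$-mitotic.*

*If $J=\mathrm{Ex}$ and $\mathcal L$ is r.e. (an indexed family), then $\mathcal H$ may be restricted to r.e. classes (indexed families).*

So each direction of Ladner's Theorem holds above a class exactly when that class is complete. The equivalence of (1) and (2) resembles Arslanov's criterion [2], by which an r.e. set is Turing complete iff it computes a fixed-point-free function. The earlier characterizations of completeness for Ex [13] ask instead for subclasses of a prescribed form. A related cofinality result is due to Bazhenov and Kalmurzaev [4]: every equivalence relation at a level $\Sigma^{-1}_a$ of the Ershov hierarchy reduces to a weakly precomplete one at that level. In the present setting, the classes with unavoidable fixed points are cofinal among the incomplete classes but never complete.

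Section 2 gives explicit counterexamples, and Sections 3 and 4 prove Theorem 2. Section 5 recovers Ladner's Theorem for piecewise reductions. Section 6 shows that Theorem 2 fails for (BC, *weak*). Thus the autoreducibility of weakly complete classes distinguishes Ex from BC. This parallels complexity theory, where complete sets are autoreducible for some classes but not for others [7, 9].

**Remark 3.** The following standard facts are used throughout.

(a) A reduction maps texts for different languages to texts for different languages. In place of $\Psi$ one can give an *inverse*: a partial $K$-recursive function taking each index of $\mathrm{content}(\Theta(T))$ to an index of $\mathrm{content}(T)$. The two forms are equivalent by the Limit Lemma.

(b) A strong reduction acts on its class as the enumeration operator $\hat\Theta(X)=\bigcup\{\mathrm{content}(\Theta(\sigma)):\mathrm{content}(\sigma)\subseteq X\}$. So it is one-one and preserves inclusion. Conversely, an enumeration operator which maps $\mathcal L$ into $\mathcal H$ and has an inverse gives a strong reduction.

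(c) An Ex-learnable class has a learner which converges on all texts for a member $X$ to the same index, the *code* of $X$ [6]. Hence a partial $K$-recursive function $m$ maps all indices of members to their codes.

(d) No BC-learnable class contains an infinite strictly ascending chain together with its union [6, 11]. A locking sequence for the union would lie inside a member of the chain, which would then not be learnt.

(e) There is an effective list $\Theta_0,\Theta_1,\dots$ of general recursive operators which contains every text operator up to inserted pauses [15, Remark 2]. The finite output $\Theta_e(\sigma)$ is computable from $e$ and $\sigma$.

## 2 Mitotic Classes with Fixed Points

The first counterexample comes from arithmetic. Number the $\Sigma_1$-sentences effectively, and let $x\mathrel Ey$ mean that sentences $x$ and $y$ are provably equivalent in Peano Arithmetic. This r.e. relation is precomplete [18]. Therefore every recursive function $f$ has an $x$ with $f(x)\mathrel Ex$ [8], and every r.e. equivalence relation is reducible to $E$ by a recursive function [5]. See [3] for an account of these facts.

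**Example 4.** *The equivalence classes $[x]$ of $E$ form a finitely learnable r.e. class which is strongly mitotic but not weakly autoreducible.*

**Proof.** A learner conjectures the class of the first datum. Reducing two disjoint copies of $E$ to $E$ gives recursive $f_0,f_1$ such that $f_a(x)\mathrel Ef_b(y)$ iff $a=b$ and $x\mathrel Ey$. The maps $[x]\mapsto[f_a(x)]$ are strong reductions with disjoint ranges; an inverse searches for an $x$ with $f_a(x)\in W_e$. A classifier separates the first range from the rest by searching the text for a value of $f_0$.

Given a weak self-reduction, let $f(x)$ be the first number it outputs on a standard text for $[x]$. Then $f$ is recursive, and any $x$ with $f(x)\mathrel Ex$ gives a fixed point. □

The next example does not depend on the Recursion Theorem. For binary words $u,u',w$, write $u\sim_wu'$ if $uw^i=u'w^j$ for some $i,j$. This is a decidable equivalence relation, with classes $[u]_w$. For the empty word $\varepsilon$, $\sim_\varepsilon$ is equality. For bits $a,b$,

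$$\varepsilon\sim_w w,\qquad\text{and}\qquad au\sim_w bu'\iff a=b\text{ and }u\sim_wu'. \tag{$*$}$$

**Example 5.** *There is a strongly mitotic, Ex-learnable indexed family on which every one-one inclusion-preserving map has a fixed point. So it is not strongly autoreducible relative to any oracle.*

**Proof.** Take the principal ideals of the following recursive partial order with four levels. The lowest level consists of the words. The next consists of the pairs $(w,[u]_w)$ with $w\ne\varepsilon$, each placed above the words in $[u]_w$. Above each pair put the vertices of its own cycle of length $\ell(w)\ge3$, where $\ell$ is recursive and one-one. Finally, put each edge above its two endpoints.

A learner finds the top element of the ideal in the limit. By $(*)$, replacing $u$ by $0u$ or by $1u$ gives two recursive order embeddings with disjoint ranges. They induce strong reductions, and the top element tells whether an ideal is in the first range. So the class is strongly mitotic.

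A one-one monotone map $\varphi$ preserves levels, since every element lies on a chain of four. Let $v=\varphi(\varepsilon)$, suppose $v\neq\varepsilon$, and let $p=(v,[\varepsilon]_v)$. The cycle above $p$ embeds into the cycle above $\varphi(p)$, so they have equal length. As $\varphi(p)$ lies above $v$, it follows that $\varphi(p)=(v,[v]_v)=p$. □

In both examples, positive data do not always reveal that two languages differ. For graphs of total functions they do, and there the answer is positive.

**Proposition 6.** *A weakly mitotic class of graphs of total functions is strongly autoreducible.*

**Proof.** Apply the reductions into the two halves only to the listing of a graph $X$ in the order of its arguments. They then become strong reductions $\Gamma_0,\Gamma_1$. Since $\Gamma_0(X)\ne\Gamma_1(X)$, a fixed search along this listing finds an $a$ such that $\Gamma_a(X)$ contains a pair contradicting $X$. Map $X$ to $\Gamma_a(X)$. The inverse determines $a$ by running the classifier on a text for the image, and then applies the inverse of $\Gamma_a$. □

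## 3 Complete Classes

In this section and the next, $\mathcal U$ is a fixed strongly complete class for $J$ which contains $\emptyset$. For Ex take $\mathcal U=\mathcal Q\cup\{\emptyset\}$. For BC add $\emptyset$ to the complete class of [15, Section 5].

The idea is to change the output whenever it appears to equal the input. A strong reduction cannot react to the absence of an element in a direct way. Lexicographic cuts overcome this, because an additional element makes the cut absorb all changes made at later positions.

**Definition 7.** Order sets lexicographically by their characteristic sequences. Let $\mathrm{cut}(A)$ be the set of binary strings which are lexicographically at most the prefix of $A$ of the same length. Let

$$P(X,F)=X\oplus\mathrm{cut}(X\oplus F),\qquad \mathcal U^+=\{P(X,F):X\in\mathcal U,\ F\text{ finite}\}.$$

Note that $\mathrm{cut}$ is a one-one enumeration operator and that $A\le_{lex}B$ implies $\mathrm{cut}(A)\subseteq\mathrm{cut}(B)$.

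**Proposition 8.** *$\mathcal U^+$ is $J$-learnable.*

**Proof.** For a string $\tau$, obtain $X^\tau$ from $X\oplus\emptyset$ by overwriting its first $|\tau|$ bits with $\tau$. If $\tau\in\mathrm{cut}(X\oplus F)$, then $X^\tau\le_{lex}X\oplus F$. Equality holds when $\tau$ is a long enough prefix of $X\oplus F$.

A BC-learner obtains a hypothesis $W_e$ for $X$ from the left half of the data. It conjectures $W_e\oplus\bigcup_\tau\mathrm{cut}(W_e^\tau)$, where $\tau$ ranges over the strings seen in the right half. This is eventually correct.

For Ex, the learner finds in the limit a decision procedure for $X\in\mathcal Q\cup\{\emptyset\}$. Each string $\tau$ seen whose even positions agree with $X$ gives a finite $F_\tau$ with $X^\tau=X\oplus F_\tau$. The lexicographically greatest of these sets converges to $F$. □

**Theorem 9.** *Every class which is strongly complete for Ex or for BC is strongly autoreducible.*

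**Proof.** Let $\mathcal L$ be the class. Take strong reductions $\Delta:\mathcal L\to\mathcal U$ and $\Lambda:\mathcal U^+\to\mathcal L$, and let $\Gamma=\Delta\Lambda$. Let $\Gamma_n$ be the enumeration operator given by the first $n$ axioms of $\Gamma$. For any set $X$, define $F_X$ by recursion:

$$G_n=\Gamma_n\bigl(P(X{\upharpoonright}n,\,F_X{\upharpoonright}n)\bigr),\qquad k_n=|F_X{\upharpoonright}n|,\qquad n\in F_X\iff G_n{\upharpoonright}k_n=X{\upharpoonright}k_n .$$

As $k_n\le n$, the bit $F_X(n)$ is computable from $X{\upharpoonright}n$. Let $\Phi(X)=P(X,F_X)$.

First, $\Phi$ is an enumeration operator. If $D\subset X$ and the sets first differ at $k$, then $D\oplus F_D$ and $X\oplus F_X$ first differ at $2k$. So $\Phi(D)\subseteq\Phi(X)$. For $D=X{\upharpoonright}n$ the two joins agree below $2n$. Hence $\Phi(X)$ is the union of the uniformly recursive sets $\Phi(D)$ with $D\subseteq X$ finite.

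Second, $F_X$ is infinite iff $\Gamma\Phi(X)=X$. The sets $G_n$ increase to $\Gamma\Phi(X)$. If $F_X$ is infinite, then for each $k$ there are infinitely many $n$ with $G_n{\upharpoonright}k=X{\upharpoonright}k$, so the limit is $X$. If the limit is $X$, then $k_n$ cannot be eventually constant, since all large $n$ would enter $F_X$.

Third, $F_X$ is finite for $X\in\mathcal U$. Otherwise the sets $\Gamma(P(X,F_X{\upharpoonright}n))$ would form an ascending chain in $\mathcal U$. It would have infinitely many members, as $\Gamma$ is one-one on $\mathcal U^+$, and its union would be $\Gamma\Phi(X)=X$. This contradicts Remark 3(d).

So $\Phi$ maps $\mathcal U$ into $\mathcal U^+$, projection to the left half is an inverse, and $\Gamma\Phi$ has no fixed point in $\mathcal U$. Now $\Lambda\Phi\Delta$ is a strong self-reduction of $\mathcal L$. If it fixed $X$, then $\Gamma\Phi$ would fix $\Delta(X)$. □

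## 4 Incomplete Classes

Let $\mathcal L$ be $J$-learnable but not $r$-complete, so that $\mathcal U\not\le_r\mathcal L$. List $\mathcal U$ without repetition as $U_0=\emptyset,U_1,U_2,\dots$, as an indexed family if $J=\mathrm{Ex}$. Let $\mathcal U_k=\{U_0,\dots,U_k\}$.

**Proposition 10.** *For every pair $(\Theta,\Psi)$ there is a $k$ such that the pair is not an $r$-reduction from $\mathcal U_k$ to $\mathcal L$. If $J=\mathrm{Ex}$ and $\mathcal L$ is r.e., then $k$ can be chosen so that $\{0,\dots,k\}$ is $K$-r.e. uniformly in $\Theta$.*

**Proof.** Being an $r$-reduction is a condition on each language separately. So the pair fails on some $U_k$, which gives the first statement.

For the second, define uniformly r.e. sets $C_n$ and recursive numbers $j(n)\le n$ as follows. In the strong case let $C_n=\hat\Theta(U_n)$ and $j(n)=n$. In the weak case let $T_j$ be a standard text for $U_j$. List, with repetitions allowed, all pairs $(\sigma_n,j(n))$ with $\mathrm{content}(\sigma_n)\subseteq U_{j(n)}$, and let $C_n=\mathrm{content}(\Theta(\sigma_nT_{j(n)}))$. Consider the condition

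$$C_n\in\mathcal L,\qquad\text{and}\qquad C_n=C_{n'}\ \Rightarrow\ j(n)=j(n'). \tag{$**$}$$

If $\Theta$ is part of an $r$-reduction from $\mathcal U_k$ to $\mathcal L$, then $(**)$ holds for all $n,n'\le k$.

If $(**)$ held for all $n,n'$, then $\mathcal U\le_r\mathcal L$. In the strong case use $\hat\Theta$. In the weak case, track the least member $U_j$ of the chain $\mathcal U$ which contains the data, and feed $T_j$ to $\Theta$, starting on the new $T_j$ whenever $j$ changes. The sequence fed is then some $\sigma_nT_{j(n)}$. In both cases an inverse finds, on input $e$, an $n$ with $m(C_n)=m(e)$ and outputs an index of $U_{j(n)}$. Here $m$ is the function of Remark 3(c) for $\mathcal L$, applied to the given index of $C_n$.

Let $L_0,L_1,\dots$ enumerate $\mathcal L$. Say that $k$ *passes* if, for all $n,n'\le k$:

- $m(C_n)$ is defined and equals $m(L_i)$ for some $i$, the least such being $i(n)$;
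- $C_n{\upharpoonright}k=L_{i(n)}{\upharpoonright}k$;
- $i(n)=i(n')$ implies $j(n)=j(n')$.

Passing is a $K$-r.e. property. If all numbers passed, then $(**)$ would hold throughout. So there is a least $k$ which does not pass. For it, $(**)$ fails at some $n,n'\le k$. Finally, $k'\le k$ iff all numbers below $k'$ pass. □

**Theorem 11.** *There are $J$-learnable classes $\mathcal H,\mathcal G$, to both of which $\mathcal L$ is strongly reducible, such that*

- *$\mathcal H$ is strongly mitotic but not $r$-autoreducible;*
- *$\mathcal G$ is strongly autoreducible but not $r$-mitotic.*

*If $J=\mathrm{Ex}$ and $\mathcal L$ is r.e. (an indexed family), then both can be chosen r.e. (as indexed families).*

**Proof.** Use disjoint recursive sets of *tags* $(d,u)$, with $d\in\mathbb N$ and $u$ a word, and of *data*, a copy of $\mathbb N$. Let $X(d,w,u,Y)$ consist of the tags $(d,u')$ with $u'\sim_wu$ and the data in $Y$.

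The class $\mathcal H$ is a union of blocks. Block $0$ consists of all $X(0,\varepsilon,u,Y)$ with $Y\in\mathcal L$. Block $d>0$, if it is used, consists of all $X(d,w_d,u,Y)$ with $Y\in\mathcal U_{k_d}$. The parameters $w_d,k_d$ are chosen below.

**Learnability and mitoticity.** These hold for any choice of parameters. The tags of a language are determined by the only tag, or else by the two shortest tags. The data are learnt by a learner for $\mathcal L$ or for $\mathcal U$, according to $d$. Clearly $\mathcal L\le_{strong}\mathcal H$.

For a bit $a$, let $\Gamma_a$ keep the data and replace each tag $(d,u)$ by $(d,au)$. It also adds $(d,\varepsilon)$ if it finds two tags $(d,u)$ and $(d,uau)$. Both $uau\sim_wu$ and $\varepsilon\sim_wau$ say that $au$ is a power of $w$. So by $(*)$,

$$\Gamma_a(X(d,w,u,Y))=X(d,w,au,Y).$$

An inverse discards $(d,\varepsilon)$ and deletes the leading bits. Split $\mathcal H$ according to whether some tag has a word beginning with $0$. The ranges of $\Gamma_0$ and $\Gamma_1$ lie in different halves.

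**Construction.** List all pairs $(\Theta_e,\Psi_e)$ so that $e\mapsto\Theta_e$ is effective. At step $e$ use a block $d$ greater than all numbers used or barred so far, and let $S$ be the text $(d,\varepsilon)\#^\infty$. If $\Theta_e(S)$ contains a tag, let $(c,v)$ be the first one, and let $\sigma$ be a nonempty prefix of $S$ which produces it. Put $w_d=\varepsilon$ and $k_d=0$ unless stated otherwise. In each case, $(\Theta_e,\Psi_e)$ fails to be an $r$-autoreduction.

- Case 1: there is no tag. Then $S$ is a text for a member of $\mathcal H$, but $\Theta_e(S)$ is not.
- Case 2: $c=d$. Let $w_d=v$. Then $\sigma$ extends to a text for $X(d,v,\varepsilon,\emptyset)$. By $(*)$, this is the only member of $\mathcal H$ containing $(d,v)$. So a self-reduction has a fixed point here.
- Case 3: $c\notin\{0,d\}$ and block $c$ has not been used. Bar $c$. Again $\Theta_e(S)$ is not a text for a member of $\mathcal H$.
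- Case 4: $c>0$ was used earlier. Let $k_d=k_c+1$. Then $\sigma$ extends to texts for $k_c+2$ members of block $d$, but only $k_c+1$ members of $\mathcal H$ contain $(c,v)$.
- Case 5: $c=0$. For a text $T$ of data, let $\Theta'(T)$ be the data part of $\Theta_e(\sigma T)$. Let $\Psi'$ add the tag $(0,v)$ to its hypotheses, apply $\Psi_e$ and take the data part. Choose $k_d$ by Proposition 10 for $(\Theta',\Psi')$. If $(\Theta_e,\Psi_e)$ were an $r$-self-reduction of $\mathcal H$, then $(\Theta',\Psi')$ would $r$-reduce $\mathcal U_{k_d}$ to $\mathcal L$.

**The class $\mathcal G$.** Use the same kind of blocks, but always with $w_d=\varepsilon$ and only with the words $0$ and $1$. Exchanging these two words is a strong autoreduction.

Suppose $R_0,R_1$ reduce a class into the halves of a splitting. Then $R_0$, $R_1R_0$ and $R_1R_1$ map each text for a member to texts for three different members. So it suffices to defeat all triples of self-reductions with this property.

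For the $e$-th triple take a new $d$ and $S=(d,0)\#^\infty$. If all three outputs on $S$ have their first tag in block $d$, let $k_d=0$; the block then has only two members. Otherwise defeat one of the three reductions by Case 1, 3, 4 or 5.

**The effective version.** Let $J=\mathrm{Ex}$ and let $\mathcal L$ be r.e. For $p=(d,w,u,k)$ with $d>0$, put $A_p=X(d,w,u,U_k)$. The blocks used, the cases and the words $w_d$ are $K$-recursive. By Proposition 10 and Case 4, the relation $k\le k_d$ is $K$-r.e. So the condition "$d$ is used, $w=w_d$ and $k\le k_d$" has the form $\exists t\,\forall s\,R(p,t,s)$ with $R$ recursive.

Take new elements $\langle p,s\rangle$, and obtain $\mathcal H'$ from $\mathcal H$ by adding all sets $A_p\cup\{\langle p,s\rangle\}$. To list $\mathcal H'$, list block $0$, all added sets, and one more set for each $(p,t)$. That set is $A_p$ together with $\langle p,s\rangle$ for the least $s$ with $\neg R(p,t,s)$, if there is one. This listing is r.e., and it is an indexed family if $\mathcal L$ is.

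A new element identifies its language, so $\mathcal H'$ is Ex-learnable. It is strongly mitotic: let $\Gamma_a$ also replace $u$ by $au$ inside $p$.

A self-reduction of $\mathcal H'$ never outputs a new element on a text for $A_p\in\mathcal H$. Otherwise some prefix of that text would determine the output language, although it extends to texts for infinitely many members of $\mathcal H'$. Cases 1–5 use only texts for such $A_p$, so they apply to $\mathcal H'$ as well. The same argument, with $w=\varepsilon$ and $u\in\{0,1\}$, works for $\mathcal G$. □

**Proof of Theorem 2.** If $\mathcal L$ is complete, so is every $\mathcal H$. Complete classes are $r$-mitotic by [15, Theorems 3 and 7, Section 5]. They are $r$-autoreducible by [15, Theorem 21] in the weak case and by Theorem 9 in the strong cases. So (1) implies (2) and (3), which imply (4) and (5), respectively. By Theorem 11, each of (4) and (5) implies (1), also in the restricted versions. □

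**Remark 12.** In (2) it would not suffice to consider the classes equivalent to $\mathcal L$. Let $\mathcal L$ be the incomplete class of the sets $\{n,n+1,\dots\}$. Its strong self-reductions never decrease $n$. Given $\mathcal H\equiv_{strong}\mathcal L$, one therefore gets an autoreduction of $\mathcal H$ by passing to $\mathcal L$, increasing $n$ by one and returning.

## 5 Piecewise Reductions

In a mitotic class each half can be sent into the other, but the half is known only in the limit. This section shows that allowing a finite choice in the limit restores both directions of Ladner's Theorem. Piecewise computable reductions between sets of functions are studied in [12]. The idea of obtaining a splitting by colouring the orbits of an autoreduction is taken from [10].

**Definition 13.** An *$n$-partition* of $\mathcal L$ is a partition into $n$ possibly empty parts such that a recursive classifier converges, on each text for a member, to the number of its part. Write $\mathcal L\le_n\mathcal H$ if all parts of some $n$-partition are strongly reducible to $\mathcal H$.

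The class $\mathcal L$ is *$n$-mitotic* if $\mathcal L\le_n\mathcal L_0$ and $\mathcal L\le_n\mathcal L_1$ for some splitting. It is *$n$-autoreducible* if each part of some $n$-partition has a strong reduction into $\mathcal L$ which moves every member of that part.

For $n=1$ these are the strong notions of Definition 1.

**Theorem 14.** *An infinite Ex-learnable class is $n$-mitotic for some $n$ iff it is $n$-autoreducible for some $n$. More precisely, $n$-mitotic implies $2n$-autoreducible, and $n$-autoreducible implies $(1+n+\dots+n^{n+1})$-mitotic.*

**Proof.** For the first implication, use on $\mathcal L_a$ the $n$ reductions into $\mathcal L_{1-a}$.

For the second, let $\Gamma_i$ be the reduction on part $i<n$ and let $\psi_i$ be its inverse. Identify members of $\mathcal L$ with their codes, and define partial $K$-recursive functions as follows:

- $p(x)$ is the limit of the classifier on a standard text for $W_x$, if it exists and is below $n$;
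- $f(x)$ is the value of $m$ on a standard index of $\Gamma_{p(x)}(W_x)$;
- $b_i(y)=m(\psi_i(y))$.

Let $V$ be the set of $x$ such that $f(x)$ is defined, $f(x)\ne x$ and $b_{p(x)}(f(x))=x$. This set is $K$-r.e. and contains all codes. Every number has at most $n$ preimages in $V$ under $f$.

Enumerate $V$ relative to $K$. Give each new $x$ a colour $c(x)<n+2$ different from the colours already given to $f(x)$ and to the preimages of $x$. Then $c$ is partial $K$-recursive and $c(x)\ne c(f(x))$ for every code $x$.

Put $x$ into $\mathcal L_0$ if $c(x)<c(f(x))$, and into $\mathcal L_1$ otherwise. This can be decided in the limit from any text. Among $x,f(x),\dots,f^{n+1}(x)$ both halves occur, as otherwise $n+3$ colours would form a strictly monotone sequence.

Fix $a$. For a code $x$ take the least $k\le n+1$ with $f^k(x)\in\mathcal L_a$. Classify $x$ by the word $p(x)\,p(f(x))\cdots p(f^{k-1}(x))$. On each of the resulting parts, $f^k$ is a fixed composition of the $\Gamma_i$, and hence a strong reduction into $\mathcal L_a$. One part is infinite, so $\mathcal L_a$ is infinite too. □

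Thus strongly mitotic classes are $2$-autoreducible, and infinite strongly autoreducible Ex-learnable classes are $3$-mitotic. The number $2$ is optimal by Example 4. The number $3$ is optimal too, as is shown by a class and an argument from [15, Examples 15 and 20].

**Example 15.** *Let $A$ be a maximal set. Let $\mathcal L$ consist of the sets $\{3x+b\}$ with $x\notin A$ and the sets $\{3y+b:y\in A\}$, where $b<3$. Then $\mathcal L$ is Ex-learnable and strongly autoreducible, but not $2$-mitotic.*

**Proof.** The first datum determines an index, and rotating $b$ is an autoreduction. The following property of maximal sets is used [15, Remark 8]: if a partial recursive $\varphi$ takes infinitely many values outside $A$ on arguments outside $A$, then $\varphi(x)=x$ for almost all $x\notin A$.

Suppose $\mathcal L\le_2\mathcal L_a$. Consider a part with reduction $\Gamma$ which, for some $b$, contains infinitely many sets $\{3x+b\}$. Let $\varphi(x)=\lfloor z/3\rfloor$ for the first $z$ enumerated into $\Gamma(\{3x+b\})$. As $\Gamma$ is one-one on the part, the property applies to $\varphi$.

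So for almost all $x\notin A$, the three singletons belonging to $x$ are mapped among themselves. Two of them lie in the same part and have different images. Hence $\mathcal L_a$ contains two of the three. This cannot hold for both halves of a splitting. □

Whether Theorem 14 has a counterpart for weak reductions is not decided here.

## 6 Weak Completeness for Behaviourally Correct Learning

This section shows that the fourth combination of criterion and reducibility behaves differently. The next proposition gives a substitute for the finitely many mind changes of an Ex-learner.

**Proposition 16.** *Let $M$ BC-learn $\mathcal L$. There is an r.e. set $C$ of finite sequences such that every text $T$ for a member of $\mathcal L$ has a longest prefix $\sigma\notin C$, and $W_{M(\sigma)}=\mathrm{content}(T)$.*

**Proof.** A *witness for $n$* is a triple $(k,z,s)$ with $k>n$ such that $z$ is enumerated within $s$ steps into exactly one of $W_{M(T[n])}$ and $W_{M(T[k])}$. It is *refuted* when $z$ has appeared in both. Code triples so that the code exceeds $k$.

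At time $t>n$, the *current* witness for $n$ is the least one with code below $t$ which is not refuted within $t$ steps. The prefix $T[t]$ *nominates* the witnesses which become current at time $t$. Put a nonempty prefix into $C$ once all witnesses it nominates are refuted.

If $n$ has a witness which is never refuted, then exactly one such witness is nominated, once and at a time greater than $n$. Such a witness exists iff some later hypothesis generates a different set than the $n$-th one. So only finitely many prefixes lie outside $C$. If $T[t]$ is the longest, then $t$ has no such witness, and $M(T[t])$ is correct. □

**Theorem 17.** *Every BC-learnable class $\mathcal L$ is weakly reducible to a BC-learnable class $\mathcal H$ which is not weakly autoreducible. In particular, some weakly complete class for BC is not weakly autoreducible.*

**Proof.** Let $M$ and $C$ be as in Proposition 16. The reduction copies its input into the column of a *cell*. To defeat $\Theta_e$, the construction repeatedly moves parts of its output into a set $Z$ shared by the relevant languages, so that input and output agree in the limit. This destroys cells, and new ones must be supplied. The inverse has to recognize the final cell from an index. For this purpose small indices may protect cells, in the manner of Post's simple set [17].

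**Elements.** The following disjoint kinds of elements are used:

- *private* elements, forming a copy of $\mathbb N$, and one further element $*$;
- *tokens*;
- *labels*, each given by an owner, a finite sequence called its *node*, and one of the types *root*, *mark*, *seal*, *release* and *cell*;
- one more cell, the *base cell*;
- *entries* $(c,x)$, where $c$ is a cell and $x\in\mathbb N$.

Labels and tokens are *created* and may later be *erased*. In between they are *living*, and if never erased they are *permanent*. A label *lies on* $T$ if its node is a prefix of $T$. The base cell is permanent, lies on every text and has the highest priority. Let $Z$ be the r.e. set consisting of the private elements, $*$, the erased labels and tokens, and all entries of erased cells.

For a text $T$, let $g(T)$ consist of $Z$, the base cell, the created labels on $T$, and the following entries. For a cell $c$ on $T$, include $(c,x)$ if there is an $s\ge x$ such that $x\in\mathrm{content}(T[s])$ and every seal of lower priority than $c$ created on $T$ up to stage $s$ is eventually erased or released. A text for $g(T)$ can be computed from $T$.

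**Attacks.** The owners of labels are the *attacks*. These are the pairs $(f,e)$ where $f$ is a finite sequence and $e<\mathrm{code}(f)$; assume $\mathrm{code}(f)\ge|f|$. A lexicographically smaller $(\mathrm{code}(f),e)$ means higher priority. The attack is *active* from stage $\mathrm{code}(f)$ until $f$ is enumerated into $C$. Three rules apply.

- When an attack ceases to be active, its labels are erased.
- When a label is erased, or a label other than a root is created, all living labels of lower priority with comparable nodes are erased.
- At the end of stage $s$, each active attack $(f,e)$ creates a root at every extension of $f$ of length $s$ on which it has no living root.

Every label will be created either at a node whose length is the current stage, or at the node of a living label of its owner. So the rules maintain this *nesting property*: if living labels of different attacks have comparable nodes, then the node of lower priority extends the other.

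**Runs.** The following activities are dovetailed, one step per stage. A *private sequence* consists of private elements and pauses. An active attack $(f,e)$ without a run looks, at stage $s$, for the least private sequence $\eta$ with code below $s$ such that $\Theta_e(\eta)$ contains one of its living roots. If there is one, it starts a *run* at this root.

The run ends if its root is erased, and then its labels and tokens are erased. Otherwise the run is permanent. By nesting, other attacks cannot erase a label of the run without erasing its root.

An *option* is a pair $(\eta,\mu)$, where $\mu$ is the root or a living mark of the run and occurs in $\Theta_e(\eta)$. The run also keeps a finite set $F$, initially empty. It *splits* an option as follows.

1. Create tokens $y_0,y_1$ and let $\eta_j=\eta y_j$.
2. Let $\sigma$ be the node of $\mu$. Create a mark at every extension of $\sigma$ whose length is the current stage.
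3. Append to both $\eta_j$ the set $F$ and the elements below the current stage already put into $Z$. Repeat this until each $\Theta_e(\eta_j)$ contains a new mark $\mu_j$ and all living labels of the run whose nodes are prefixes of $\sigma$.
4. Erase $\mu$ unless it is the root. If $\mu_0=\mu_1$, return to step 2 with $\mu=\mu_0$. Otherwise erase $y_0,y_1$. The resulting options are $(\eta_0,\mu_0)$ and $(\eta_1,\mu_1)$.

A run started at stage $s$ first splits until it has $s+1$ options. At each of their pairwise incomparable nodes it creates a seal and a cell, and starts a separate *thread* with its own $F$. For each $i<s$, the first of these seals found in $W_i$ is *released*: a release is created at its node and its thread stops. At least one thread is never released.

A thread works in rounds $n=0,1,\dots$. Round $n$ starts with $n+1$ options, each with a cell at its node, and proceeds as follows.

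- Split these options, one after the other, into $n+2$ options each.
- *Choose* one of the $n+1$ cells. For each $i<n$, avoid the first cell of this round found in $W_i$ while living, if one has been found. Here "first" refers to stage and then to code.
- Erase the chosen cell. Create the cells of round $n+1$ at the nodes of all living marks of the run which extend its node. Continue with the $n+2$ options there.

At the end of round $1$, let $\sigma$ be the node of the chosen cell. From then on, $F$ consists of the base cell, the root, the thread's seal, the living labels of higher priority on $\sigma$, and the entries which $g$ gives to the cells among these. The entries are computed on the assumption that these seals keep their present status. They are finite in number and determined by $\sigma$, because $|\sigma|$ exceeds the stage at which the thread's seal was created.

Finally, there is a *stopping rule*. If some $\Theta_e(\eta)$ of the run contains two living labels of the run with incomparable nodes, then the run does nothing further except releases.

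**Paths.** A *path* of a permanent run is a text on which it creates infinitely many labels. It arises from a split which returns to step 2 forever or from a thread which completes all rounds. So each attack has finitely many paths. Each text carries at most six permanent labels of any one attack.

(P) *If $f\notin C$ is a prefix of $T$, and $T$ is not a path of an attack of higher priority than the attack $(f,e)$, then a permanent root of $(f,e)$ lies on $T$.*

This follows by induction on priority. Each attack of higher priority creates only finitely many labels on $T$. This is clear if its sequence is in $C$ or is not a prefix of $T$. Otherwise it has a permanent root on $T$, and afterwards only a run at that root can create its labels on $T$. By nesting, the roots of $(f,e)$ on $T$ are therefore erased only finitely often.

**The class.** By [15, Theorem 10], there is an infinite class $\mathcal P$ of finite initial segments of the private elements which is not weakly reducible to any proper subclass. Let $\mathcal H$ consist of:

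- the members of $\mathcal P$;
- the sets $g(T)$, for texts $T$ for members of $\mathcal L$;
- for each permanent run, its *auxiliary* languages $Z\cup F$ and $Z\cup F\cup\{y\}$, where $F$ is a value used by the run and $y$ is a permanent token used with it.

Each attack has only finitely many auxiliary languages.

**$\mathcal H$ is BC-learnable.** While all data are private, conjecture their content. Otherwise conjecture $Z$ together with the data and the following entries. For each cell $c$ in the data, wait until every seal of lower priority in the data, whose release is not in the data, is erased. Then enumerate $\{c\}\times W_j$, where $j$ is the hypothesis of $M$ on the entries of $c$ seen so far, all other data being replaced by pauses.

Erased cells contribute only elements of $Z$. A set $g(T)\in\mathcal H$ has finitely many permanent labels, by Proposition 16. If a permanent cell on $T$ has a permanent unreleased seal of lower priority on $T$, then it has finitely many entries, and the learner eventually just copies them. Otherwise its entries code $\mathrm{content}(T)$, and $M$ is eventually correct. In an auxiliary language, every permanent cell is accompanied by a permanent seal of lower priority without its release. So the learner is correct there too.

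**$\mathcal L\le_{weak}\mathcal H$.** An inverse for $g$ is needed. Let $W_i=g(T)$. A permanent seal in $W_i$ is the only seal of its run in $W_i$. So it is released if the run started after stage $i$. Hence $K$ can find all permanent unreleased seals in $W_i$. If there is none, read $\mathrm{content}(T)$ from the base cell. Otherwise take the thread of the one of lowest priority.

Using $K$, determine the cells which this thread chooses in rounds up to $i$. Then ask whether any other cell of the thread is found in $W_i$ while living. If so, the first such cell is never chosen. It is therefore permanent, and its entries give $\mathrm{content}(T)$. If not, no permanent cell of the thread lies on $T$. Then $T$ passes through the chosen cell of every round, and simulating the thread enumerates $\mathrm{content}(T)$.

**Some run is permanent.** Suppose that $\Theta_e$ is part of a weak autoreduction of $\mathcal H$. It cannot map all texts for members of $\mathcal P$ into $\mathcal P$. If it did, some prefix of a text for the least member would produce an element outside that member. Putting this prefix before every text would reduce $\mathcal P$ to a proper subclass.

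So $\Theta_e(\eta_0)$ contains a non-private element for some private sequence $\eta_0$. Every private sequence extends to texts for infinitely many members of $\mathcal P$, and these have infinitely many different outputs. It is now shown that, for some private $\eta$, $\Theta_e(\eta)$ contains a permanent root of an attack $(f,e)$.

First, some such output contains a permanent label of an attack $(f,e')$ with $\mathrm{code}(f)>e$. Otherwise only finitely many attacks contribute permanent labels to these outputs. Choose a private extension $\eta$ of $\eta_0$ whose output has as many permanent labels and tokens as possible. All outputs on texts for members of $\mathcal P$ extending $\eta$ then have the same permanent labels and tokens. Only finitely many of them are auxiliary or come from paths of attacks with $\mathrm{code}(f)\le e$. For each other output $g(T)$, statement (P) shows that all prefixes of $T$ outside $C$ have code at most $e$. By Proposition 16, this leaves finitely many values of $\mathrm{content}(T)$. The entries of each permanent cell either code this content or are bounded by the creation stage of one of the given seals. So there are only finitely many outputs, a contradiction.

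Now fix such an output and label. Then $f\notin C$, and $(f,e)$ is an attack. By (P) and nesting, every member of $\mathcal H$ containing the label also contains a permanent root of $(f,e)$, with finitely many exceptions. These come from paths and auxiliary languages of attacks of higher priority. So a private extension produces such a root.

This root remains available to the attack. The smaller private sequences offer only finitely many roots, and each run which ends uses one up. Hence $(f,e)$ has a permanent run $R$.

**The run produces a fixed point.** The definition of $\mathcal H$ gives the following.

(Q) *If $X\in\mathcal H$ contains a permanent label of $R$ and is not auxiliary for $R$, then the permanent labels of $R$ in $X$ are exactly those on some text $T$. Either $X=g(T)$, or $X$ is auxiliary for a run of lower priority and $T$ can be any text through its root.*

Thus no member of $\mathcal H$ contains two permanent labels of $R$ with incomparable nodes. If the stopping rule applied, the offending $\eta$ would extend to a text for an auxiliary language, and the output would contain two such labels. So the rule never applies.

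Consider the initial splitting and one thread which is never released. Step 3 always terminates there. Otherwise $\eta_j$ grows into a text for $Z\cup F\cup\{y_j\}\in\mathcal H$. The output contains the permanent label $\mu$ and is not auxiliary for $R$; note that $F=\emptyset$ if $\mu$ is the root. By (Q), the output contains all the labels awaited.

Next, suppose that increasing sequences $\eta$ along a path $T^*$ of $R$ form a text for a member of $\mathcal H$, and that the output $X$ is not auxiliary for $R$. Then $X=g(T^*)$. Indeed, every other text through the root carries a permanent label of $R$ which is not on $T^*$, namely its last mark or the seal of another thread. Such a label in $X$ would eventually trigger the stopping rule. So (Q) leaves only $g(T^*)$.

It follows that every split terminates. Otherwise $\eta_0,\eta_1$ of that split grow into texts for the different languages $Z\cup F\cup\{y_j\}$. Their outputs are not auxiliary for $R$: during the initial splitting they contain the root while $F=\emptyset$, and later they contain a permanent cell of $R$. So both outputs equal $g(T^*)$, contradicting Remark 3(a).

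Hence the thread completes all rounds, along a path $T^*$. All its tokens are erased, so the options of its chosen cells build a text for $Z\cup F$. All marks and cells of $R$ on $T^*$ are erased, as are all labels of lower priority on $T^*$. Thus $g(T^*)=Z\cup F$. The output contains the thread's seal, and $Z\cup F$ is the only auxiliary language of $R$ which does. In either case the output is $Z\cup F$, a fixed point. □

By Theorem 9, a weakly complete class obtained from Theorem 17 is not strongly complete for BC. Among the four notions of completeness, weak completeness for BC is thus the only one which does not imply autoreducibility.
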